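\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\title{Know your confidence: Optimal high-probability regret bounds\\ for non-stochastic bandits with general feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-probability regret bounds come in two forms: bounds tuned to one confidence level $\delta$, and bounds $A+B\log(1/\delta)$ that hold for all $\delta$ at once. We determine the best bounds of the second form in every finite partial-monitoring game, including the leading constant in the high-confidence regime. They are given by a one-round formula, and they are the same for i.i.d.\ environments and for adaptive adversaries. For bandits with side-observations, we determine both forms up to universal constants for every directed graph, when $\delta$ is small and the horizon is long. Neither is governed by the independence number $\alpha$. Bounds for all $\delta$ are governed by the largest acyclic subgraph. Tuned bounds are governed by a new parameter that can be exponentially smaller, and we attain them by giving each arm its own rate of implicit exploration. We also prove that the expected regret on directed graphs with $K$ arms can be $\Omega(\sqrt{\alpha T}\log(K/\alpha))$, so these graphs are strictly harder than undirected ones.
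\end{abstract}

\section{Introduction}
A learner repeatedly chooses among $K\ge2$ arms and sees only part of the consequences. In round $t=1,\dots,T$, the environment selects an outcome $z_t$ from a finite set $\mathcal Z$ while the learner draws an arm $I_t\in[K]$. The learner suffers the loss $\ell(I_t,z_t)\in[0,1]$ and observes the signal $\sigma(I_t,z_t)$. The known functions $\ell$ and $\sigma$ define a \emph{partial-monitoring game}. Writing $r(a,b,z)=\ell(b,z)-\ell(a,z)$, the \emph{regret} is
\[
R_T=\max_{a\in[K]}R_T(a),\qquad R_T(a)=\sum_{t=1}^T r(a,I_t,z_t).
\]
An \emph{i.i.d.} environment draws the outcomes independently from one distribution, an \emph{oblivious} one fixes them in advance, and an \emph{adaptive} one may react to past actions.

Our running example is the bandit problem with \emph{side-observations} \cite{MS11,ACGM13}. The outcome is a loss vector $\ell_t$, and pulling $b$ reveals $\ell_{t,a}$ whenever $b\to a$ in a known directed graph $G$ containing all self-loops. We write $\alpha$ for the independence number of $G$, and $m$ for the largest number of arms that induce no directed cycle other than loops. Our upper bounds for this problem allow $\ell_t\in[0,1]^K$, and our lower bounds use $\ell_t\in\{0,1\}^K$.

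There are two ways to bound $R_T$ with high probability. A \emph{tuned} bound holds with probability $1-\delta$ for one level $\delta$ known to the learner, as for \textsc{Exp3.P} \cite{ACFS02}. In contrast, we say that a learner has the \emph{uniform guarantee} $(A,B)$ if
\[
\P\bigl[R_T>A+B\log(1/\delta)\bigr]\le\delta\qquad\text{for all }\delta\in(0,1).
\]
Neu \cite{Neu15} showed that \emph{implicit exploration} (IX) gives uniform guarantees in several bandit problems, and obtained tuned bounds by optimizing over $B$. For ordinary bandits this gives the optimal order $\sqrt{KT\log(K/\delta)}$ \cite{GL16,BCC26}. For side-observations, it replaced the parameter $m$ of an earlier bound \cite{ACGMMS17} by $\alpha$, up to factors logarithmic in $K$ and $T$.

Much less is known about optimality beyond ordinary bandits. For general games, Lattimore \cite{Lat22} determined the exponent of $T$ in the minimax expected regret and showed that i.i.d.\ environments attain it. Constants and subpolynomial factors were left open. Foster et al.\ \cite{FRSS22} bounded the regret with high probability by a decision-estimation coefficient, and gave lower bounds through a localized version of that coefficient. For undirected graphs, the worst-case expected regret is $\Theta(\sqrt{\alpha T\log(eK/\alpha)})$ \cite{EECC23,CHZ24}. For directed graphs, the known upper bounds carry a further logarithm, giving $O(\sqrt{\alpha T}\log K)$ \cite{DWZ23,EECC23}, and the high-probability bounds in terms of $\alpha$ also involve $\log T$ \cite{Neu15,LTZZ23}.

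We prove three main results.
\begin{itemize}
\item \emph{Uniform guarantees in every game.} For $B\approx1/\beta$, the best possible $A$ is $Tv(\beta)$ up to explicit error terms, where $v$ is a one-round formula. The lower bound uses i.i.d.\ environments and the upper bound holds against adaptive ones. At high confidence, every uniform guarantee therefore transfers from the stochastic to the adversarial problem with its leading constant intact.
\item \emph{Both kinds of bounds for every graph.} At long horizons the best uniform guarantees have $A\asymp mT/B$. For small $\delta$, the best tuned bound is $\Theta(\sqrt{\rho T\log(1/\delta)})$, where $\rho$ is a new graph parameter. A transitive tournament has $\alpha=1$, $\rho\asymp\log K$ and $m=K$. Tuning a uniform guarantee can thus lose a factor of order $\sqrt{K/\log K}$.
\item \emph{Directed graphs are harder than undirected ones.} The expected regret can be $\Omega(\sqrt{\alpha T}\log(K/\alpha))$, which matches the known upper bound when, say, $\alpha\le K^{0.9}$.
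\end{itemize}
Section~\ref{sec:def} reviews implicit exploration and defines $v$ and $\rho$. Section~\ref{sec:res} contains the results, and Section~\ref{sec:disc} discusses their limits. The letters $c$ and $C$ denote positive universal constants.

\section{Implicit exploration and the price of confidence}\label{sec:def}
For a distribution $p$ on the arms of a graph, let $o_a(p)=\sum_{b:\,b\to a}p_b$ be the probability of observing $a$. When $I_t\sim p_t$, the IX estimates of \cite{KNVM14,Neu15} are
\begin{equation}\label{eq:ix}
\tl_{t,a}=\frac{\ell_{t,a}\II{I_t\to a}}{o_a(p_t)+\gamma_{t,a}},
\end{equation}
where those papers use one deterministic parameter $\gamma_{t,a}=\gamma_t$ for all arms. With a constant $\gamma$, the cumulative estimate of an arm exceeds its true loss by at most $\log(1/\delta)/(2\gamma)$, with probability $1-\delta$. The learner pays for this with a bias of at most $\gamma\sum_ap_{t,a}/o_a(p_t)$ per round. Our two complexity measures describe how much of this payment is unavoidable.

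\paragraph{All confidence levels.} Fix a game and $\beta>0$. Given distributions $\mu_1,\dots,\mu_K$ on $\mathcal Z$, let
\[
W_a(b,s)=\sum_{z:\,\sigma(b,z)=s}\mu_a(z)\,e^{\beta r(a,b,z)}.
\]
With $p$ ranging over distributions on $[K]$ and $0^0=1$, define
\begin{equation}\label{eq:v}
v(\beta)=\sup_{p,\mu_1,\dots,\mu_K}\ \min_{b\in[K]}\ \frac1\beta\log\sum_s\prod_aW_a(b,s)^{p_a}.
\end{equation}
One should think of $\mu_a$ as an environment favoring arm $a$. The sum over $s$ is the Hellinger transform of the signal distributions, weighted by the regret. It is large if $b$ is costly and also fails to tell these environments apart. Taking all $\mu_a$ equal to one $\mu$ and applying H\"older's inequality gives, for every $p$,
\begin{equation}\label{eq:holder}
v(\beta)\ge\min_b\frac1\beta\log\E_{z\sim\mu}\exp\Bigl(\beta\sum_ap_a\,r(a,b,z)\Bigr).
\end{equation}
Point masses on an outcome and on its best arm show that $v(\beta)\ge0$. The AM--GM inequality shows that $v(\beta)\le1$.

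\paragraph{One confidence level.} Fix a graph. A \emph{revelation process} of length $n$ is a random arm $J$ together with a filtration $\F_1\subseteq\dots\subseteq\F_n$ on a finite probability space. Let $p_t$ be the conditional law of $J$ given $\F_t$, and put
\[
X_t=\frac1{o_J(p_t)},\qquad \bar X=\frac1n\sum_{t=1}^nX_t,\qquad \rho=\sup\bigl(\E\sqrt{\bar X}\bigr)^2 .
\]
The supremum is over all revelation processes of all lengths, and we call $\rho$ the \emph{revelation number} of $G$. Informally, the best arm $J$ is gradually disclosed to a learner who samples from its current belief. Then $\sqrt{n\bar X}$ is the scale of the error in estimating the total loss of $J$. The position of the square root matters, because $\bar X$ can have a heavy tail.

Let $G_{\alpha,n}$ consist of $\alpha$ disjoint copies of the transitive tournament on $[n]$, in which $i\to j$ if and only if $i\le j$.
\begin{lemma}\label{lem:rho}
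Every graph satisfies $\alpha\le\rho\le\min\{m,\,12\alpha\log(eK/\alpha)\}$, and $\sum_{a:\,p_a>0}p_a/o_a(p)\le m$ for all $p$. The graph $G_{\alpha,n}$ has $\rho\ge c\,\alpha\log(en)$.
\end{lemma}
The bound on the sum is from \cite{ACGM13}. Undirected graphs have $m=\alpha$ and hence $\rho=\alpha$. The lemma is proved in the Appendix, along with all other statements not proved in the text.

We will also need a maximal inequality. For an event $E$, stopping when $\P[E\mid\F_t]$ first falls below $x$ shows that
\begin{equation}\label{eq:max}
\P\Bigl[E\cap\bigl\{\min_t\P[E\mid\F_t]<x\bigr\}\Bigr]\le x.
\end{equation}
Summing over the events $E=\{J=a\}$, we see that $Y=\max_t1/p_{t,J}$ satisfies
\begin{equation}\label{eq:Y}
\P[Y>y]\le K/y,\qquad\text{and}\qquad 1\le X_t\le Y\ \text{ because of the self-loops.}
\end{equation}

\section{Optimal high-probability regret bounds}\label{sec:res}
We begin by showing that every game has estimates with the one-sided concentration property of IX, at a price of essentially $v(\beta)$ per round. Let $M=3+\log(2KT)$.
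\begin{lemma}\label{lem:est}
Let $\beta\in(0,1]$. For every distribution $p$ with positive entries, there are a distribution $q$ on $[K]$ and a function $u(a,b,s)\in[-M,M]$ such that
\begin{align}
\sum_ap_a\,u(a,b,s)&\le0&&\text{for all }b,s,\label{eq:u1}\\
\sum_bq_b\exp\bigl(\beta r(a,b,z)-u(a,b,\sigma(b,z))\bigr)&\le\exp\bigl(\beta v(\beta)+3/T\bigr)&&\text{for all }a,z.\label{eq:u2}
\end{align}
\end{lemma}
Choosing the sampling distribution and the estimates jointly is the idea of exploration by optimization, whose high-probability versions appear in \cite{LS20,FRSS22}. The feature of Lemma~\ref{lem:est} that we need is that its price is exactly the quantity in our lower bound. Table~\ref{tab:res} summarizes what follows. Throughout, $\E_t$ denotes expectation given the past and the current outcome.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting}&\textbf{Previously known}&\textbf{This paper}\\\hline
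Any game, uniform&rates, without sharp constants&$A\sim Tv(\beta)$ for $B\sim1/\beta$\\
Any graph, uniform&$A+B\le\sqrt{\alpha T}\,\mathrm{polylog}(KT)$&$A=\Theta(mT/B)$\\
Any graph, tuned&$\sqrt{\alpha T}\,\mathrm{polylog}(KT/\delta)$&$\Theta(\sqrt{\rho T\log(1/\delta)})$\\
Worst directed graph, expected&$\Omega(\sqrt{\alpha T\log(K/\alpha)})$, $O(\sqrt{\alpha T}\log K)$&$\Omega(\sqrt{\alpha T}\log(K/\alpha))$\\\hline
\end{tabular}
\caption{Summary of the results. The ranges of $T$, $B$ and $\delta$ are given in Sections~\ref{sec:gen}--\ref{sec:dir}.}\label{tab:res}
\end{table}

\subsection{Uniform guarantees in arbitrary games}\label{sec:gen}
Algorithm~\ref{alg:prod} feeds the estimates of Lemma~\ref{lem:est} to the \textsc{Prod} update of \cite{CMS07}.

\begin{algorithm}[H]
\caption{\textsc{Prod-IX}}\label{alg:prod}
\textbf{Parameters:} $\beta\in(0,1]$, $\xi\in(0,1/2]$, $\eta=\xi/(12M)$. \textbf{Initialization:} $w_{1,a}=1$.\\
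\textbf{For} $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Let $p_{t,a}\propto w_{t,a}$, and take $(q,u)$ from Lemma~\ref{lem:est} for $p=p_t$.
\item Draw $I_t\sim q$ and observe the signal $s_t$.
\item Set $w_{t+1,a}=w_{t,a}\bigl(1+\eta\,u(a,I_t,s_t)\bigr)$ for all $a$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:gen}
Fix any game, any $T$, $\beta\in(0,1]$ and $\xi\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If a learner has the uniform guarantee $\bigl(A,\frac{1-\xi}\beta\bigr)$ in every i.i.d.\ environment, then
\[
A\ge Tv(\beta)-\frac{\log(1/\xi)}\beta .
\]
\item[(b)] In every adaptive environment, \textsc{Prod-IX} has the uniform guarantee $\bigl(A,\frac1{(1-\xi)\beta}\bigr)$ with
\[
A=Tv(\beta)+\xi\beta T+\frac{14M\log K}{\xi\beta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Integrating the tail bound gives $\E e^{\beta R_T}\le e^{\beta A}/\xi$ in every i.i.d.\ environment. Fix $p,\mu_1,\dots,\mu_K$. For a history $y=(b_1,s_1,\dots,b_T,s_T)$, let $\pi(y)$ be the product over $t$ of the probabilities that the learner chooses $b_t$ after the preceding history. By the AM--GM inequality,
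\begin{align*}
\sum_ap_a\,\E_{\mu_a}e^{\beta R_T(a)}&=\sum_y\pi(y)\sum_ap_a\prod_tW_a(b_t,s_t)\\
&\ge\sum_y\pi(y)\prod_t\prod_aW_a(b_t,s_t)^{p_a}\ \ge\ \Bigl(\min_b\sum_s\prod_aW_a(b,s)^{p_a}\Bigr)^T.
\end{align*}
The last step sums out the rounds from last to first. Taking the supremum gives $e^{\beta A}/\xi\ge e^{\beta Tv(\beta)}$.

(b) Fix $a$. Write $r_t=r(a,I_t,z_t)$, and let $u_t$ be the value of $u(a,I_t,s_t)$ in round $t$. The weights stay positive, and by \eqref{eq:u1} their sum never increases, so $w_{T+1,a}\le K$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\sum_tu_t\le\frac{\log K}\eta+\eta\sum_tu_t^2 .
\]
Let $\zeta_t=\beta r_t-u_t-\beta v(\beta)-3/T$. Then $\E_te^{\zeta_t}\le1$ by \eqref{eq:u2}. Moreover $1+|\zeta_t|\le3M$ and $u_t^2\le2\zeta_t^2+16\beta^2+36/T^2$. As $\eta\le\xi/48$, we obtain
\begin{equation}\label{eq:prod}
\beta R_T(a)\le\beta Tv(\beta)+4+\xi\beta^2T+\frac{12M\log K}\xi+\sum_t(\zeta_t+2\eta\zeta_t^2).
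\end{equation}
Put $\theta=1-\xi$ and $f(x)=\log(\xi+\theta e^x)-\theta x$. The derivative $f'(x)=\theta\xi(e^x-1)/(\xi+\theta e^x)$ has the sign of $x$, and
\[
|f'(x)|\ge\theta\xi(1-e^{-|x|})\ge\frac{\theta\xi|x|}{1+|x|}.
\]
Hence $f(x)\ge\theta\xi x^2/(6M)=2\eta\theta x^2$ whenever $1+|x|\le3M$. It follows that
\[
\E_t\exp\bigl(\theta(\zeta_t+2\eta\zeta_t^2)\bigr)\le\xi+\theta\,\E_te^{\zeta_t}\le1 .
\]
By Markov's inequality and a union bound, with probability $1-\delta$ the last sum in \eqref{eq:prod} is at most $\log(K/\delta)/\theta$ for every $a$. Finally, $4+(\log K)/\theta\le2M(\log K)/\xi$.
\end{proof}

Combining the two parts gives a statement that does not mention $v$.
\begin{corollary}\label{cor:transfer}
Suppose some learner has the uniform guarantee $(A,B)$, with $B\ge1$, in every i.i.d.\ environment. Then for each $\xi\in(0,1/2]$, some learner has the uniform guarantee
\[
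\Bigl(A+\frac{\xi T}B+\frac{30BM\log K}\xi,\ \ \frac B{(1-\xi)^2}\Bigr)
\]
in every adaptive environment. Fix a game in which no arm is optimal for all outcomes, and let $T\to\infty$ with $A/(B\log T)\to\infty$. For a suitable $\xi$, the new guarantee is then $((1+o(1))A,(1+o(1))B)$.
\end{corollary}
The ratio $A/B$ is the value of $\log(1/\delta)$ at which the two terms of the guarantee balance. This is the sense in which our result is exact at high confidence. The error terms do not depend on the number of outcomes or signals.

\subsection{Uniform guarantees with side-observations}\label{sec:unif}
For graphs, sampling directly from the weights is enough to get the right order. We analyze the estimates \eqref{eq:ix} through the nonnegative quantity
\[
Z_t=\sum_a\frac{p_{t,a}}{\gamma_{t,a}}\bigl(1-e^{-\gamma_{t,a}\tl_{t,a}}\bigr).
\]
\begin{lemma}\label{lem:ix}
Let $I_t\sim p_t$, where $p_{t,a}>0$ and $\gamma_{t,a}>0$ are determined by the past.
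\begin{enumerate}
\item[(a)] If $0\le\beta\le2\gamma_{t,a}$, then $\E_t\exp(\beta(\tl_{t,a}-\ell_{t,a}))\le1$.
\item[(b)] For each fixed $\lambda>0$, with probability at least $1-2\delta/3$,
\[
\sum_t\ell_{t,I_t}\le\sum_t\Bigl(Z_t+\frac32\sum_a\frac{p_{t,a}\gamma_{t,a}}{o_a(p_t)}\Bigr)+\lambda\rho T+\frac{2\log(3/\delta)}\lambda .
\]
\end{enumerate}
\end{lemma}
Part (a) is the inequality of \cite{Neu15}. Part (b) controls the fluctuations of the learner by $\rho$, with no logarithm of $T$.

\begin{theorem}\label{thm:mas}
Fix any graph and $B>0$. The algorithm \textsc{Exp3-IX}, suitably tuned, has the uniform guarantee $(9mT/B+B\log(3K),\,B)$ in every adaptive environment. Conversely, if $B\ge4^m$ and a learner has the uniform guarantee $(A,B)$ in every i.i.d.\ environment, then
\[
A\ge\frac{mT}{192B}-2B .
\]
\end{theorem}
Thus the best $A$ is $\Theta(mT/B)$ whenever $4^m\le B\le c\sqrt{mT/\log K}$. In particular, a bound $C_G\sqrt T(1+\log(1/\delta))$ valid for all $\delta$ and all large $T$ must have $C_G\ge\sqrt m/24$. So when $m$ is replaced by $\alpha$ as in \cite{Neu15}, the accompanying logarithm of $T$ cannot be traded for any power of $\log K$.

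Alon et al.\ \cite{ACGM13} raised the possibility of a lower bound in terms of $m$, and observed that $m$ does not appear to govern the expected regret. It does appear in lower bounds for contextual problems with feedback across contexts \cite{WHZ24}. Theorem~\ref{thm:mas} uses no contexts.

\subsection{Tuned bounds with side-observations}\label{sec:tuned}
A learner who knows $\delta$ can do better by using a smaller IX parameter for arms that have been hard to observe. Let $\Lambda=\log(4K/\delta)$ and
\[
V_{0,a}=T,\qquad V_{t,a}=V_{t-1,a}+\frac1{o_a(p_t)},\qquad\gamma_{t,a}=\sqrt{\Lambda/V_{t,a}} .
\]
We abbreviate the update as $V_t=V_{t-1}\oplus p_t$. For continuity we work on $\mathcal P=\{p:\sum_ap_a=1,\ p_a\ge1/(KT)\}$. This floor amounts to one uniform draw, in expectation, over the whole game.

The regularizer has two parts. The first is an entropy with a confidence bonus:
\[
H(p,V)=\sum_ap_a\,\chi(p_a,V_a),\qquad\chi(x,w)=\sqrt{\frac w\Lambda}\Bigl(\Lambda+\log\frac w{Tx}\Bigr).
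\]
Its growth in one round is $\kappa(p,V)=H(p,V\oplus p)-H(p,V)$. The second part accounts in advance for all future growth. Let $U_0=0$, and let $U_n(\cdot,V)$ be the least concave majorant on $\mathcal P$ of
\begin{equation}\label{eq:U}
p\mapsto4\kappa(p,V)+U_{n-1}(p,V\oplus p).
\end{equation}
We use three standard facts about the least concave majorant of a continuous function $f$ on a simplex. It is continuous. It depends on $f$ in a $1$-Lipschitz way in the supremum norm. Its value at $p$ is the maximum of $\E f(p')$ over finitely supported random points $p'$ with mean $p$. By the first two facts and induction, each $U_n$ is jointly continuous.

\begin{algorithm}[H]
\caption{Implicit exploration with individual rates}\label{alg:tuned}
\textbf{Parameter:} $\delta$. \textbf{Initialization:} $\tL_0=0$, $V_{0,a}=T$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Find $p_t\in\mathcal P$ such that, with $V_t=V_{t-1}\oplus p_t$, the point $p_t$ maximizes over $\mathcal P$ the function
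\[
F_t(x)=-\ip{x}{\tL_{t-1}}+H(x,V_t)+U_{T-t}(x,V_t).
\]
\item Draw $I_t\sim p_t$, compute $\tl_t$ by \eqref{eq:ix}, and set $\tL_t=\tL_{t-1}+\tl_t$.
\end{enumerate}
\end{algorithm}

For fixed $V_t$ the objective is strictly concave, so its maximizer is unique and continuous in $V_t$. Step~1 therefore has a solution by Brouwer's theorem.

Weighted entropies appear in \cite{BDHN17}, and individual learning rates are used for high-probability bounds in \cite{LLWZ20}, where they increase over time. The recursion \eqref{eq:U} combines concavification \cite{AM95} with the use of value functions as potentials \cite{RSS12}.

\begin{theorem}\label{thm:tuned}
Fix any graph, $T$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] In every adaptive environment, with probability at least $1-\delta$, Algorithm~\ref{alg:tuned} satisfies
\[
R_T\le130\sqrt{\rho T\log(4K/\delta)} .
\]
\item[(b)] If $\delta\le1/300$ and $T\ge CK^4\log(1/\delta)$, then for every learner there is a fixed loss sequence on which
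\[
\P\bigl[R_T\ge c\sqrt{\rho T\log(1/\delta)}\bigr]>\delta .
\]
\end{enumerate}
\end{theorem}
The two bounds agree up to a universal constant when $\delta\le\min\{1/K,1/300\}$. In that range, Lemma~\ref{lem:rho} shows that the worst case over graphs with given $K$ and $\alpha$ is $\Theta(\sqrt{\alpha\log(eK/\alpha)\,T\log(1/\delta)})$.

\begin{proof}[Proof of part (a)]
Let $L_T=\sum_t\ell_t$, $\kappa_t=\kappa(p_t,V_{t-1})$ and
\[
\Phi_t=\max_{x\in\mathcal P}\bigl\{-\ip x{\tL_t}+H(x,V_t)+U_{T-t}(x,V_t)\bigr\}.
\]

\emph{One round.} Evaluating the objective of $\Phi_{t-1}$ at $p_t$ and using \eqref{eq:U} gives $\Phi_{t-1}\ge F_t(p_t)+3\kappa_t$. Let
\[
D_t(x)=\sum_a\frac1{\gamma_{t,a}}\Bigl(x_a\log\frac{x_a}{p_{t,a}}-x_a+p_{t,a}\Bigr).
\]
Since $H(\cdot,V_t)+D_t$ is affine, $F_t+D_t$ is concave. Both $D_t$ and its gradient vanish at $p_t$, so $p_t$ also maximizes $F_t+D_t$. Consequently,
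\[
\Phi_t\le F_t(p_t)+\sup_{x\ge0}\bigl\{-\ip x{\tl_t}-D_t(x)\bigr\}=F_t(p_t)-Z_t,
\]
the supremum being attained at $x_a=p_{t,a}e^{-\gamma_{t,a}\tl_{t,a}}$. Thus $\sum_t(Z_t+3\kappa_t)\le\Phi_0-\Phi_T$. We also have
\[
\kappa_t\ge\sqrt\Lambda\sum_ap_{t,a}\bigl(\sqrt{V_{t,a}}-\sqrt{V_{t-1,a}}\bigr)\ge\frac12\sum_a\frac{p_{t,a}\gamma_{t,a}}{o_a(p_t)} .
\]
Lemma~\ref{lem:ix}(b) with $\lambda=\sqrt{2\Lambda/(\rho T)}$ now gives, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:tel}
\sum_t\ell_{t,I_t}\le\Phi_0-\Phi_T+3\sqrt{\rho T\Lambda}.
\end{equation}

\emph{The final potential.} For integers $k\ge0$, let $\beta_k=\sqrt{\Lambda/(4^kT)}$. We have $\beta_k\le2\gamma_{t,a}$ whenever $V_{t,a}\le4^{k+1}T$, and this condition is determined by the past. By Lemma~\ref{lem:ix}(a) and Markov's inequality,
\[
\sum_t\II{V_{t,a}\le4^{k+1}T}(\tl_{t,a}-\ell_{t,a})\le\frac{\Lambda+k\log4}{\beta_k}
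\]
holds for all $a$ and $k$, except with probability $Ke^{-\Lambda}\sum_k4^{-k}=\delta/3$. Choosing $k$ with $4^kT\le V_{T,a}<4^{k+1}T$ yields $\tL_{T,a}-L_{T,a}\le\chi(1,V_{T,a})$. Since $\chi$ decreases in its first argument,
\[
\Phi_T\ge\max_{x\in\mathcal P}\{-\ip x{L_T}\}\ge-\min_aL_{T,a}-1 .
\]

\emph{The initial potential.} First, $H(x,V_0)\le\sqrt{T/\Lambda}\,(\Lambda+\log K)\le2\sqrt{T\Lambda}$. Next, unrolling \eqref{eq:U} gives
\[
U_T(x,V_0)=4\,\E\sum_t\kappa(p'_t,V'_{t-1})
\]
for some finitely supported martingale $(p'_t)$, where $V'_0=V_0$ and $V'_t=V'_{t-1}\oplus p'_t$. Drawing $J\sim p'_T$ turns this martingale into a revelation process, and
\[
\E\,\kappa(p'_t,V'_{t-1})=\E\bigl[\chi(p'_{t,J},V'_{t,J})-\chi(p'_{t,J},V'_{t-1,J})\bigr].
\]
This increment can only grow if we replace $p'_{t,J}$ by $1/Y$, after which the sum telescopes. As $V'_{T,J}\le2T\bar X\le2TY$, we get
\[
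U_T(x,V_0)\le4\sqrt{2T/\Lambda}\;\E\bigl[\sqrt{\bar X}\,(\Lambda+\log(2Y^2))\bigr].
\]
Now $\log(2Y^2)\le4\Lambda+8K^{-1/2}Y^{1/4}\II{Y>K^2}$, and \eqref{eq:Y} gives $\E[Y^{3/4}\II{Y>K^2}]\le4\sqrt K$. The last expectation is therefore at most $5\Lambda\sqrt\rho+32\le21\Lambda\sqrt\rho$. Hence $\Phi_0\le122\sqrt{\rho T\Lambda}$, and \eqref{eq:tel} completes the proof.
\end{proof}

\subsection{Directed graphs are harder than undirected ones}\label{sec:dir}
The lower bound in Theorem~\ref{thm:tuned}(b) is easiest to picture on the transitive tournament. The environment moves a threshold from the most informative arm to the least informative one, ruling out arms as it passes them. An arm at distance $j$ ahead of the threshold is seen by only about $j$ of the remaining candidates. The environment makes these observers expensive, and can then hide an advantage proportional to $1/j$. The best arm passes through all these distances, so its advantage adds up to a harmonic sum.

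For the tail bound, the advantage is concealed by an event of probability about $\delta$. It can also be concealed by placing the best arm among many copies, which gives a bound in expectation.
\begin{theorem}\label{thm:exp}
Let $\alpha\ge1$ and $n\ge C$ be integers, $K=\alpha n^2$ and $T\ge K^4$. There is a graph with $K$ arms and independence number $\alpha$ such that every learner has
\[
\E R_T\ge c\sqrt{\alpha T}\,\log(K/\alpha)
\]
on some fixed loss sequence.
\end{theorem}

The moving threshold is essential in the sense that i.i.d.\ losses are easier. On the transitive tournament, let the learner always pull the first surviving arm, which reveals all survivors. At each time $\lfloor2^{-j}T\rfloor$, $j\ge1$, eliminate arms using Hoeffding intervals with failure probability $2^{-j}\delta/(2K)$ per arm. In an i.i.d.\ environment, the survivors then have gaps $O(\sqrt{2^j(j+\log(K/\delta))/T})$. Summing over the epochs and applying Azuma's inequality gives $R_T=O(\sqrt{T\log(K/\delta)})$ with probability $1-\delta$. For small $\delta$, Theorem~\ref{thm:tuned}(b) exceeds this by a factor of order $\sqrt{\log K}$. So Corollary~\ref{cor:transfer} has no analogue for tuned bounds, even up to a universal constant.

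\section{Discussion}\label{sec:disc}
The two forms of high-probability bounds measure different things. A uniform guarantee bounds an exponential moment. That moment factorizes over rounds, and this is why a one-round formula and i.i.d.\ environments suffice. A tuned bound lets the learner treat each arm according to its own history, and the hardest environments then change over time.

Our results have several limits. Theorem~\ref{thm:gen} holds for every horizon, but identifies the leading constant only when $A/B$ is large compared with $\log K\log(KT)$. The lower bound in Theorem~\ref{thm:mas} needs a horizon exponential in $m$. Some condition of this kind is necessary, since the bound of \cite{Neu15} exceeds $\sqrt{\alpha T}$ only by logarithms. Horizons that are short relative to $K$ behave differently again \cite{KC23}. For constant $\delta$, Theorem~\ref{thm:tuned} leaves a gap of order $\sqrt{\log K}$ on individual graphs.

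We do not know how to compute $\rho$ or run Algorithm~\ref{alg:tuned} efficiently. The main statistical question left open is to find the counterpart of $\rho$ for general games, where the environment may be unable to make informative arms expensive.

\appendix
\section{The proof of Lemma~\ref{lem:est}}
Let $\mathcal X$ be the set of positive arrays $x(a,b,s)$ for which some distribution $q$ with positive entries satisfies
\[
\prod_ax(a,b,s)^{p_a}\ge q_b\qquad\text{for all }b,s.
\]
This set is convex, because geometric means are concave. Write a distribution on $[K]\times\mathcal Z$ as $\mu(a,z)=\nu_a\mu_a(z)$, and consider the bilinear function
\[
F(x,\mu)=\sum_{a,z}\mu(a,z)\sum_be^{\beta r(a,b,z)}x(a,b,\sigma(b,z))=\sum_{b,s}\sum_a\nu_aW_a(b,s)\,x(a,b,s).
\]
For nonnegative numbers $d_a$, the infimum of $\sum_ad_ax_a$ subject to $\prod_ax_a^{p_a}\ge q_b$ equals $q_b\prod_a(d_a/p_a)^{p_a}$. Since $\prod_a(\nu_a/p_a)^{p_a}\le1$, every $\mu$ satisfies
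\[
\inf_{x\in\mathcal X}F(x,\mu)\le\min_b\sum_s\prod_aW_a(b,s)^{p_a}\le e^{\beta v(\beta)} .
\]
The set of distributions $\mu$ is compact and convex. By Sion's minimax theorem, some $x\in\mathcal X$ has $F(x,\mu)\le e^{\beta v(\beta)+1/T}$ for all $\mu$. Take its $q$ and put $u(a,b,s)=\log(q_b/x(a,b,s))$. Then \eqref{eq:u1} holds, and \eqref{eq:u2} holds with $1/T$ in place of $3/T$.

It remains to bound $u$. If $q_b\ge1/(2KT)$ and $s=\sigma(b,z)$ for some $z$, the single term for $b$ in \eqref{eq:u2} shows that $u(a,b,s)\ge-M$. Remove all other arms from $q$ and renormalize. This multiplies the left side of \eqref{eq:u2} by at most $(1-\frac1{2T})^{-1}\le e^{1/T}$. Set $u=0$ on the pairs $(b,s)$ that cannot occur. Finally, replace $u$ by $\min\{u,M\}$. This preserves \eqref{eq:u1} and adds at most $e^{1-M}\le1/T$ to the left side of \eqref{eq:u2}. As $v(\beta)\ge0$, the lemma follows.\qed

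\section{Further proofs}
We use the following fact several times. If two Bernoulli distributions have means in $[1/4,3/4]$ that differ by $\Delta$, then their KL and $\chi^2$ divergences are at most $6\Delta^2$.

\subsection{The proof of Lemma~\ref{lem:rho}}
Taking $J$ uniform on a largest independent set and revealing nothing gives $\rho\ge\alpha$.

Give each arm in the support of $p$ an independent exponential clock of rate $p_a$. Arm $a$ rings first among its in-neighbors with probability $p_a/o_a(p)$, and the arms that do so induce no cycle other than loops. Hence $\sum_ap_a/o_a(p)\le m$. This gives $\E X_t\le m$, and $\rho\le m$ follows by Jensen's inequality.

Next, let $S=\{a:o_a(p)\le1/y\}$. The Motzkin--Straus inequality \cite{MS65} states that the sum of $p_ap_b$ over ordered pairs in $S$ that are equal or adjacent, ignoring directions, is at least $p(S)^2/\alpha$. Therefore
\[
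\frac{p(S)^2}{2\alpha}\le\sum_{a\in S}p_ao_a(p)\le\frac{p(S)}y ,
\]
which shows that $\P[X_t\ge y]\le2\alpha/y$. For $y_0=2K^2/\alpha$, integration gives $\E\min\{X_t,y_0\}\le4\alpha\log(eK/\alpha)$. By \eqref{eq:Y}, $\E[\sqrt Y\II{Y>y_0}]\le2K/\sqrt{y_0}=\sqrt{2\alpha}$. Splitting according to whether $Y\le y_0$, we find
\[
\E\sqrt{\bar X}\le(2+\sqrt2)\sqrt{\alpha\log(eK/\alpha)} .
\]

For $G_{\alpha,n}$, take $J$ uniform and let $j$ be its position in its tournament. Let $\F_t$ be generated by $\min\{j,t\}$, for $t\in[n]$. Then $X_t=\alpha(n-t+1)/(j-t+1)$ for $t\le j$. If $n\ge8$, we have $n/4\le j\le3n/4$ with probability at least $1/3$, and in that case $\bar X\ge\frac\alpha4\log(n/4)$. For $n<8$, use $\rho\ge\alpha$.\qed

\subsection{The proof of Corollary~\ref{cor:transfer}}
The first claim follows from both parts of Theorem~\ref{thm:gen} with $\beta=(1-\xi)/B$.

Suppose that no arm is optimal for all outcomes. The set of full-support distributions on $\mathcal Z$ is connected, and the finitely many optimality regions are relatively closed in it. So some full-support $\mu$ has two optimal arms with different loss vectors. Choose $p$ on these two arms so that their mixed loss vector differs from that of every arm. For each $b$, the variable $\sum_ap_ar(a,b,z)$ then has nonnegative mean and positive second moment under $\mu$. By \eqref{eq:holder} and the inequality $e^x\ge1+x+x^2/3$ for $x\ge-1$, we have $v(\beta)\ge c'\beta$ on $(0,1]$, where $c'>0$ depends on the game.

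Theorem~\ref{thm:gen}(a) with $\xi=1/2$ and $\beta=1/(2B)$ now gives $T/B=O(A+B)$. For the second claim, it thus suffices to take $\xi=\sqrt{BM/A}$, which tends to zero.\qed

\subsection{The proof of Lemma~\ref{lem:ix}}
Write $o_a=o_a(p_t)$. For (a), let $x=\beta\ell_{t,a}/o_a$. Then
\[
\beta\tl_{t,a}\le\II{I_t\to a}\frac x{1+x/2}\le\log\bigl(1+x\II{I_t\to a}\bigr),
\]
so $\E_te^{\beta\tl_{t,a}}\le1+\beta\ell_{t,a}\le e^{\beta\ell_{t,a}}$.

For (b), we have $\E_t\tl_{t,a}\ge\ell_{t,a}-\gamma_{t,a}/o_a$ and $\E_t\tl_{t,a}^{\,2}\le1/o_a$. With $1-e^{-x}\ge x-x^2/2$, these give
\[
\E_tZ_t\ge\ip{p_t}{\ell_t}-\frac32\sum_a\frac{p_{t,a}\gamma_{t,a}}{o_a}.
\]
Also $0\le Z_t\le\sum_ap_{t,a}\II{I_t\to a}/o_a$. By Minkowski's inequality, $\E_tZ_t^2\le(\sum_ap_{t,a}/\sqrt{o_a})^2$. This is at most $\rho$, as we see from a process that reveals nothing. Since $Z_t\ge0$, it follows that $\E_t\exp(\lambda(\E_tZ_t-Z_t))\le e^{\lambda^2\rho/2}$. Hoeffding's lemma gives $\E_t\exp(\lambda(\ell_{t,I_t}-\ip{p_t}{\ell_t}))\le e^{\lambda^2/8}$. Apply Markov's inequality at level $\delta/3$ to each of the two resulting supermartingales, and add the bounds.\qed

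\subsection{The proof of Theorem~\ref{thm:mas}}
\emph{Upper bound.} Use \eqref{eq:ix} with the constant $\gamma=3/B$, and take $p_{t,a}\propto e^{-\gamma\tL_{t-1,a}}$. The total weight is multiplied by $1-\gamma Z_t$ in round $t$, so $\sum_tZ_t\le\tL_{T,a}+(\log K)/\gamma$ for every $a$. By Lemma~\ref{lem:ix}(a), with probability $1-\delta/3$ all arms satisfy $\tL_{T,a}-L_{T,a}\le\log(3K/\delta)/(2\gamma)$. Lemma~\ref{lem:rho} and Lemma~\ref{lem:ix}(b) with $\lambda=\gamma$ then give $R_T\le3\gamma mT+3\log(3K/\delta)/\gamma$ with probability $1-\delta$.

\emph{Lower bound.} By Theorem~\ref{thm:gen}(a) with $\xi=1/2$ and $\beta=1/(2B)$, it suffices to prove $v(\beta)\ge\beta m/96$ for $\beta\le4^{-m}$.

Consider first the \emph{coin environment}, in which arm~1 has a fair Bernoulli loss $x$ and all other arms have loss $1-x$. With $p$ uniform on $\{1,2\}$, \eqref{eq:holder} gives $v(\beta)\ge\beta^{-1}\log\cosh(\beta/2)\ge\beta/9$. This settles the case $m<8$.

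For $m\ge8$, number the arms of a largest acyclic set so that its arcs go from smaller to larger indices. Take $p_a\propto2^a$ on this set. Then $o_a=o_a(p)$ satisfies $2^{-m}\le o_a\le2p_a$ there. With $a$ ranging over this set and $b$ over all arms, define
\[
\Delta_a=\frac\beta{12o_a},\qquad h_a=\Delta_a+\frac{6\Delta_a^2}\beta\le\frac18,\qquad g_b=\sum_{a:\,b\to a}p_ah_a .
\]
Under $\mu_0$, let the losses be independent Bernoulli variables with means $1/2+g_b$. Let $\mu_a$ lower the mean of arm $a$ by $\Delta_a$.

Fix $b$. Put $Q_a=\mu_0$ if $b\to a$, and $Q_a=\mu_a$ otherwise. The signal of $b$ has the same law $\nu$ under every $Q_a$. Two applications of Jensen's inequality give
\begin{align*}
\frac1\beta\log\sum_s\prod_aW_a(b,s)^{p_a}&\ge\frac1\beta\sum_ap_a\sum_s\nu(s)\log\frac{W_a(b,s)}{\nu(s)}\\
&\ge\sum_ap_a\Bigl(\E_{Q_a}r(a,b,z)-\frac{\KL(Q_a\|\mu_a)}\beta\Bigr)\\
&\ge g_b-\ip pg+\sum_ap_a\Delta_a-\sum_{a:\,b\to a}p_ah_a .
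\end{align*}
The first and last terms cancel, and $\ip pg=\sum_ap_ao_ah_a$. What remains is
\[
\frac\beta{24}\Bigl(\sum_a\frac{p_a}{o_a}-2\Bigr)\ge\frac\beta{24}\Bigl(\frac m2-2\Bigr)\ge\frac{\beta m}{96},
\]
as required.\qed

\subsection{The construction for Theorems~\ref{thm:tuned}(b) and~\ref{thm:exp}}\label{app:con}
We first show that $\rho$ can be realized with constant probability.
\begin{lemma}\label{lem:typ}
If $T\ge128K$, there is a revelation process of length $T$ for which the event
\[
\Ev_0=\bigl\{\bar X\ge\rho/256\ \text{ and }\ X_t\le8K\text{ for all }t\bigr\}
\]
has probability at least $1/2$.
\end{lemma}
\begin{proof}
Start with a process satisfying $\E\sqrt{\bar X}\ge\sqrt\rho/2$. Let $w=\max_xx\,\P[\bar X\ge x]$. Integrating the tail gives $\E\sqrt{\bar X}\le2\sqrt w$. So some event $E=\{\bar X\ge x\}$ has $x\,\P[E]\ge\rho/16$.

Condition on $E$, keeping $J$ and the filtration. The new conditional laws satisfy $p'_t\le p_t/\P[E\mid\F_t]$, so $X'_t\ge\P[E\mid\F_t]\,X_t$. By \eqref{eq:max}, with conditional probability at least $7/8$ we have $\P[E\mid\F_t]\ge\P[E]/8$ for all $t$. Applying \eqref{eq:Y} to the new process as well, we get $\bar X'\ge\rho/128$ and $\max_tX'_t\le8K$ with conditional probability at least $3/4$.

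To obtain length $T$, draw $T$ time indices independently and uniformly, and sort them. On a path as above, the average of the sampled $X'_t$ has mean $\bar X'\ge1$ and variance at most $8K\bar X'/T$. By Chebyshev's inequality, it is below $\bar X'/2$ with probability at most $32K/T\le1/4$. Some fixed choice of indices therefore works.
\end{proof}

Let $\varepsilon=10^{-4}$. The construction has a parameter $D\ge\varepsilon/2$. We assume that $T\ge K^4\max\{D,1\}$ and that $\rho\ge\rho_0$, a sufficiently large universal constant. Since $K\ge\rho$, Lemma~\ref{lem:typ} applies. Let $\omega$ denote the sample point of its process, and set
\[
\lambda=16\sqrt{\frac D{\rho T}},\qquad R=\frac{\sqrt{D\rho T}}{16},\qquad\text{so that }\lambda R=D.
\]
For large $\rho_0$ we have $9K^2\lambda\le1/4$, $\lambda T\le\varepsilon R$ and $R\ge640\sqrt T$. Define
\[
\Delta_t=\frac{RX_t}{T\bar X}\,\mathbb I_{\Ev_0},\qquad h_t=\Delta_t+\frac{\varepsilon\Delta_t^2}\lambda,\qquad g_{t,b}=\E\bigl[h_t\II{b\to J}\mid\F_t\bigr].
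\]
Here $\Delta_t$ will be the advantage of the best arm, and $g_{t,b}$ the price of pulling $b$. On $\Ev_0$ we have $\sum_t\Delta_t=R$. Everywhere, $\Delta_t\le\lambda\min\{X_t,8K\}$, and thus $h_t\le1/4$. Since $p_t$ is the conditional law of $J$ and $\Delta_to_J(p_t)\le\lambda$,
\begin{equation}\label{eq:price}
\E\sum_tg_{t,J}=\E\sum_th_t\,o_J(p_t)\le\lambda T+\varepsilon R\le2\varepsilon R .
\end{equation}

Both environments below draw $\omega$ first, and then use independent Bernoulli losses. Under the null law $\P_0$, arm $b$ has mean $1/2+g_{t,b}$ in round $t$. Under the true law $\P$, the mean of arm $J$ is lowered by $\Delta_t$. Both environments are oblivious.

Let $O_t=\II{I_t\to J}$. Let $\tau$ be the first round with $\sum_{s\le\tau}g_{s,I_s}\ge R/40$, or $T$ if there is none. Under $\P_0$, the conditional probability of $\{t\le\tau,\ I_t=b\}$ given $\omega$ is $\F_t$-measurable. Therefore
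\begin{equation}\label{eq:info}
\E_0\sum_{t\le\tau}h_tO_t=\E_0\sum_{t\le\tau}g_{t,I_t}\le\frac R{40}+\frac14\le\frac R{32}.
\end{equation}
By Markov's inequality, the event $\Ev=\Ev_0\cap\{\sum_{t\le\tau}h_tO_t\le R/4\}$ has $\P_0[\Ev]\ge3/8$. Moreover,
\begin{equation}\label{eq:S}
S:=\sum_{t\le\tau}\bigl(g_{t,I_t}+\Delta_t(1-O_t)\bigr)\ge\frac R{40}\qquad\text{on }\Ev .
\end{equation}
Indeed, either the prices alone reach $R/40$, or else $\tau=T$ and $\sum_t\Delta_t(1-O_t)\ge3R/4$.

\subsection{The proof of Theorem~\ref{thm:tuned}(b)}
If $\rho<\rho_0$, use the coin environment. The total loss of any learner is binomial with parameters $T$ and $1/2$, while the best arm has loss at most $T/2$. The standard lower bound on binomial tails gives the claim for a small enough $c$.

Otherwise, use Appendix~\ref{app:con} with $D=\varepsilon\log(1/\delta)/8$. Define a law $\Q$ that draws $I_t$ before the losses of round $t$. It agrees with $\P$, except that the mean of $J$ is not lowered in rounds $t\le\tau$ with $O_t=1$. The joint law of $\omega$ and the observed history through round $\tau$ is the same under $\Q$ and $\P_0$. Hence $\Q[\Ev]\ge3/8$. By the chain rule and \eqref{eq:info},
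\[
\KL(\Q\|\P)\le6\,\E_0\sum_{t\le\tau}\Delta_t^2O_t\le\frac{6\lambda}\varepsilon\cdot\frac R{32}\le\frac D\varepsilon=\frac{\log(1/\delta)}8 .
\]
Under $\Q$, consider the mean of $\ell_{t,I_t}-\ell_{t,J}$ given $\omega$, the past and $I_t$. It equals $g_{t,I_t}-g_{t,J}+\Delta_t(1-O_t)$ for $t\le\tau$, and is at least $-g_{t,J}$ afterwards. Thus
\[
R_T\ge S-\sum_tg_{t,J}+N_T,
\]
where $N_T$ is a sum of martingale differences with variance at most $T$. By \eqref{eq:price} and Markov's inequality, $\Q[\sum_tg_{t,J}>R/160]\le1/16$. By Chebyshev's inequality, $\Q[N_T<-R/160]\le1/16$. With \eqref{eq:S}, the event $E=\{R_T\ge R/80\}$ therefore has $\Q[E]\ge1/4$.

Data processing gives $\KL(\Q\|\P)\ge\Q[E]\log(1/\P[E])-\log2$. Hence $\P[E]\ge\sqrt\delta/16>\delta$. Averaging over the environment yields a fixed loss sequence with this property.\qed

\subsection{The proof of Theorem~\ref{thm:exp}}
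Replace each arm of $G_{\alpha,n}$ by $n$ copies, and let $(b,i)\to(a,k)$ if and only if $b\to a$. The new graph has $\alpha n^2$ arms and independence number $\alpha$. For large $n$, Lemma~\ref{lem:rho} allows us to apply Appendix~\ref{app:con} to the base graph $G_{\alpha,n}$, with $D=\varepsilon(\log n)/3$.

Under $\P_0$, give all copies of $b$ independent losses with mean $1/2+g_{t,b}$. Under $\P$, lower only the mean of $(J,k^*)$, where $k^*$ is uniform on $[n]$. Let $I_t$ now denote the base arm of the copy pulled. Then \eqref{eq:price}--\eqref{eq:S} hold unchanged, and $\P_0[\Ev]\ge3/8$.

Call round $t$ \emph{active} if $t\le\tau$ and $\sum_{s\le t}h_sO_s\le R/4$. Given $\omega$, this is known once $I_t$ is drawn, and the active rounds form an initial segment. Let $\P_k$ be the law under which the mean of $(J,k)$ is lowered only in active rounds. The event $\Ev$ is decided before any loss of an inactive round is seen, so $\P[\Ev]=\frac1n\sum_k\P_k[\Ev]$.

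Let $\Theta_k$ be the likelihood ratio of $\P_k$ to $\P_0$ for $\omega$ and the observed history. Different copies have independent losses. So for $k\ne k'$ the product of the two ratio processes is a martingale, and $\E_0[\Theta_k\Theta_{k'}]=1$. On every path,
\[
6\sum_{t\text{ active}}\Delta_t^2O_t\le\frac{6\lambda}\varepsilon\cdot\frac R4=\frac{\log n}2 ,
\]
so the Bernoulli $\chi^2$ bound gives $\E_0\Theta_k^2\le\sqrt n$. The average of the $\Theta_k$ thus has variance at most $n^{-1/2}$. For $n\ge256$, it follows that
\[
\P[\Ev]\ge\frac38-\frac12n^{-1/4}\ge\frac14 .
\]
Under $\P$, the conditional mean regret against $(J,k^*)$ in round $t$ is at least $g_{t,I_t}-g_{t,J}+\Delta_t(1-O_t)$. Since $S\ge0$, \eqref{eq:price} and \eqref{eq:S} give
\[
\E R_T\ge\E S-2\varepsilon R\ge\frac R{160}-2\varepsilon R\ge\frac R{200}.
\]
By Lemma~\ref{lem:rho}, $R\ge c\sqrt{\alpha T}\log n$. As $\log(K/\alpha)=2\log n$, averaging over the environment concludes the proof.\qed

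\end{document}
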